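# A Short Proof of the PAC Probability Intervals for Abstractions of Systems With Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllers for systems with unknown noise can be certified on an interval Markov decision process (iMDP) built from noise samples. The main theorem of Badings et al. (2023) states that, given $N$ independent and identically distributed (i.i.d.) samples, the interval of a fixed transition contains the true probability with confidence at least $1-\beta$. The original proof uses scenario optimization. The simplest proof known to us goes through the Clopper–Pearson interval, whose coverage is established by pivoting a discrete distribution function. We give a self-contained proof of a few lines that needs neither tool. The interval is determined by a count with $N+1$ possible values, each value that produces a wrong interval has probability at most $\beta/(2N)$, and $N+1\le 2N$. This proves the theorem as stated, for any fixed Borel region and any noise distribution, although it does not give the sharper Clopper–Pearson confidence $1-\beta/N$. Combined with an argument of Robbins, the same estimate shows that, along one i.i.d. stream of samples, the intervals of a transition are correct for all $N$ simultaneously with confidence at least $1-\beta$.

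## 1. Introduction

**Sampling-based abstractions.** A common way to control a stochastic system with formal guarantees is to cut its state space into finitely many regions and plan on the resulting Markov decision process (MDP). If the noise distribution is unknown, so are the transition probabilities of this MDP. Badings et al. (2023) replace them with intervals computed from $N$ noise samples.

**PAC probability intervals.** The correctness of their method rests on their Theorem 1, a *probably approximately correct* (PAC) guarantee for a single interval. One counts the samples that miss a given region and solves two polynomial equations, each with left-hand side $\beta/(2N)$. For i.i.d. samples, the two solutions enclose the true transition probability with confidence at least $1-\beta$.

**Existing proofs.** The original proof applies a theorem of Romao, Papachristodoulou, and Margellos (2023) to a family of $N$ random optimization problems over scaled polytopes. Meggendorfer, Weininger, and Wienhöft (2024) later recognized the result as a conservative version of the interval of Clopper and Pearson (1934). This reduces the theorem to the classical coverage property of that interval, and it is the simplest proof we know of.

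**Problem statement.** We consider the following problem:

> Prove the PAC guarantee of Badings et al. (2023), with the same endpoints and confidence, without scenario optimization and without the pivoting argument behind the Clopper–Pearson interval.

**One count at a time.** Both existing proofs bound the probability of whole ranges of counts, once for each endpoint. We bound the probability of one count at a time. From the Clopper–Pearson point of view, the factor $2N$ in the equations is wasteful. For us it is what makes the proof short, because it is at least the number of values the count can take.

**Contributions.** Our main contribution is the proof of Theorem 1, which assumes only i.i.d. samples and a Borel region fixed before sampling. We also record two consequences. First, the unchanged intervals are valid for all sample sizes at once along one i.i.d. stream (Theorem 2). Second, this guarantee carries over to the controller, provided that transitions reached by no sample keep their intervals (Theorem 3).

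## 2. Foundations and Outline

For integers $0\le i\le N$ and $t\in[0,1]$, we write
$$
b_{N,i}(t)=\binom Ni(1-t)^i\,t^{N-i},\qquad\text{with }0^0=1 .
$$
This is the probability of exactly $i$ misses in $N$ independent trials that each hit with probability $t$.

### 2.1 Dynamical Systems and Their Abstractions

We use the setting of Badings et al. (2023). The system is
$$
x_{k+1}=Ax_k+Bu_k+q_k+w_k ,
$$
with state $x_k\in\mathbb R^n$, input $u_k\in\mathcal U$, known disturbance $q_k$, and i.i.d. noise $w_k$ of unknown distribution $\mathbb P$.

The space $\mathbb R^n$ is partitioned into finitely many Borel regions $R_s$, $s\in S$, and $T(x)$ denotes the state whose region contains $x$. Each action $a$ in a finite set $Act$ has a target point $d_a\in\mathbb R^n$. The action is enabled in $s$ if, for all $x\in R_s$ and all $k$, some $u\in\mathcal U$ satisfies
$$
Ax+Bu+q_k=d_a. \tag{1}
$$
Such an input leads to the successor $d_a+w_k$, so the abstract MDP has transition probabilities
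$$
P(s,a)(s')=\mathbb P\{w : d_a+w\in R_{s'}\}. \tag{2}
$$

### 2.2 Samples and Counts

**Assumption 1.** *The samples $w^{(1)},w^{(2)},\ldots$ are i.i.d. with distribution $\mathbb P$. The regions and target points are fixed before sampling.*

For a transition $(s,a,s')$, let $N^{\mathrm{out}}_{s'}$ be the number of indices $i\le N$ with $d_a+w^{(i)}\notin R_{s'}$. By Assumption 1 and Eq. (2), the samples are independent trials that each hit with probability $p=P(s,a)(s')$. Hence
$$
\mathbb P^N\{N^{\mathrm{out}}_{s'}=m\}=b_{N,m}(p),\qquad m=0,\ldots,N. \tag{3}
$$

**Outline.** Eq. (3) is the only fact about the system needed in Sect. 3, where we prove the main theorem. We return to the controller in Sect. 4 and discuss earlier work in Sect. 5.

## 3. Probability Intervals From Sample Counts

### 3.1 Bounds for a Single Transition

The following is Theorem 1 of Badings et al. (2023), without their convexity and non-accumulation assumptions.

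**Theorem 1 (PAC probability intervals).** *Let Assumption 1 hold, and fix a transition $(s,a,s')$, an integer $N\ge1$, and $\beta\in(0,1)$. For a count $m\in\{0,\ldots,N\}$, set $\underline p_m=0$ if $m=N$, and otherwise let $\underline p_m\in[0,1]$ solve*
$$
\frac{\beta}{2N}=\sum_{i=0}^{m}b_{N,i}(\underline p_m). \tag{4}
$$
*Set $\bar p_m=1$ if $m=0$, and otherwise let $\bar p_m\in[0,1]$ solve*
$$
\frac{\beta}{2N}=1-\sum_{i=0}^{m-1}b_{N,i}(\bar p_m). \tag{5}
$$
*Then the endpoints $\underline p,\bar p$ that belong to the observed count $m=N^{\mathrm{out}}_{s'}$ satisfy*
$$
\mathbb P^N\big\{\underline p\le P(s,a)(s')\le\bar p\big\}\ \ge\ 1-\beta .
$$

*Proof.* Let $p=P(s,a)(s')$, and call a number $m\in\{0,\ldots,N\}$ *bad* if $p\notin[\underline p_m,\bar p_m]$. Drop $N$ independent uniform points on $[0,1]$, and let $X(t)$ be the number of points to the right of $t$. Then $X(t)=i$ has probability $b_{N,i}(t)$, and $X(t)$ cannot increase with $t$. For a bad $m$, Eqs. (4) and (5) therefore give
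$$
b_{N,m}(p)=\operatorname{Prob}\{X(p)=m\}\ \le\
\begin{cases}
\operatorname{Prob}\{X(\underline p_m)\le m\}=\dfrac{\beta}{2N} & \text{if } p<\underline p_m\ \ (\text{so } m<N),\\[3mm]
\operatorname{Prob}\{X(\bar p_m)\ge m\}=\dfrac{\beta}{2N} & \text{if } p>\bar p_m\ \ (\text{so } m>0).
\end{cases} \tag{6}
$$
There are at most $N+1\le 2N$ bad numbers, so by Eq. (3) the observed count is bad with probability at most $\beta$. ∎

**Remark 1 (The endpoints are well defined).** The proof works for any solutions of Eqs. (4) and (5), but each equation has exactly one. For $0\le j<N$, the polynomial $t\mapsto\operatorname{Prob}\{X(t)\le j\}$ is nondecreasing on $[0,1]$ and goes from $0$ to $1$. A nonconstant polynomial is not constant on any interval, so this one takes each value in $(0,1)$ exactly once. Take $j=m$ for Eq. (4) and $j=m-1$ for Eq. (5).

**Remark 2 (Doing without the uniform points).** If uniqueness is taken as given, as in the original statement, continuity alone yields the bound in Eq. (6). Suppose that $b_{N,m}(p)>\beta/(2N)$. The right-hand sides of Eqs. (4) and (5) are $\sum_{i\le m}b_{N,i}$ and $\sum_{i\ge m}b_{N,i}$. Both contain the term $b_{N,m}$, so both exceed $\beta/(2N)$ at $p$. The first vanishes at $0$ if $m<N$, and the second vanishes at $1$ if $m>0$. The intermediate value theorem then gives $\underline p_m\le p\le\bar p_m$, so $m$ is not bad.

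### 3.2 Comparison With the Existing Proofs

The obstacle in Theorem 1 is that the range of summation in Eqs. (4) and (5) depends on the data. The three proofs differ in how they deal with this dependence.

**The scenario proof.** Badings et al. (2023) scale the region about an interior point and set up one optimization problem for each possible number of discarded samples. They import the distribution of the risk of each solution from Romao et al. (2023). They then combine $2N$ events by Boole's inequality and place the true region between two consecutive solutions. Our proof needs no geometry, no optimization problem, and no imported theorem.

**The Clopper–Pearson proof.** Written out in full, the classical argument has four steps (see Casella & Berger, 2002, Sect. 9.2.3):

1. The count is binomial.
2. Binomial tails are monotone in the parameter, so a wrong endpoint forces a tail probability at the true $p$ to be small.
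3. A discrete tail probability, evaluated at the random count, is at most $\delta$ with probability at most $\delta$. This is the *pivoting* step. It is proved by locating the extreme offending count and enclosing all other offending counts in its tail.
4. Step 3 is applied to each endpoint, and the two error probabilities are added.

We keep step 1 and reduce step 2 to the event inclusions in Eq. (6). The inequality $N+1\le2N$ replaces steps 3 and 4. We never evaluate a distribution function at a random point, and we never compare two different counts.

The classical proof is already short, so the saving in length is modest, but the step we remove is its central one. That step does yield more than Theorem 1 asserts, namely an error probability of at most $\beta/N$ for fixed $N$. Our argument gives $(N+1)\beta/(2N)$.

### 3.3 Bounds for All Sample Sizes

The algorithm of Badings et al. (2023) enlarges the sample until the abstraction gives a conclusive answer, so the final $N$ depends on the data. The Clopper–Pearson errors $\beta/N$ can be summed along a geometric schedule of sample sizes, but their sum over all $N$ diverges. Eq. (6) handles all sample sizes at once.

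**Theorem 2 (Simultaneous PAC intervals).** *Let Assumption 1 hold, and fix a transition $(s,a,s')$ and $\beta\in(0,1)$. Let $I_N$ be the interval of Theorem 1 computed from the first $N$ samples. Then*
$$
\mathbb P^\infty\big\{P(s,a)(s')\in I_N\ \text{ for all }N\ge1\big\}\ \ge\ 1-\beta .
$$

The proof, which follows Robbins (1970), is in Appendix A. Thus one may inspect the interval after every new sample and stop by any rule, without changing Eqs. (4) and (5).

## 4. PAC Guarantees for the Controller

For completeness, we also derive the guarantee on the controller, which corresponds to Theorem 2 of Badings et al. (2023).

**Reach-avoid properties.** Fix an initial state $x_0$, a horizon $K\in\mathbb N\cup\{\infty\}$, and disjoint goal and critical sets that are unions of regions. The task is to reach the goal within $K$ steps without first entering the critical set.

An abstract run starts in $T(x_0)$. It stops with success if it reaches a goal state within $K$ steps. Otherwise, it stops with failure at the horizon, in a critical state, or in a state without enabled actions. We treat the absorbing state, which represents everything outside the planning domain, as a state of the last kind.

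**Policies and controllers.** A policy $\pi$ chooses an enabled action $\pi(s,k)$ from the state and the time. Let $\phi_\pi$ be any controller whose inputs satisfy Eq. (1) with $x=x_k$ and $a=\pi(T(x_k),k)$ until the run stops. The pseudoinverse control law of Badings et al. (2023) satisfies this equation. We write $Pr^{\phi_\pi}$ for the probability that the controlled system completes the task, under noise independent of the samples.

**Interval MDPs.** Let $\mathcal P_N$ be the set of transition functions whose entries all lie in the corresponding intervals $I_N$. Let $\underline{Pr}^{\pi}_N$ be the infimum over $\mathcal P_N$ of the success probability of $\pi$.

**Theorem 3 (Correctness of the controller).** *Let Assumption 1 hold, and give every transition its interval from Theorem 1, including transitions reached by no sample. With $\alpha=\beta\cdot|Act|\cdot|S|$,*
$$
\mathbb P^\infty\big\{Pr^{\phi_\pi}\ge\underline{Pr}^{\pi}_N\ \text{ for all }N\ge1\text{ and all policies }\pi\big\}\ \ge\ 1-\alpha .
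$$
*In particular, the probability that the iMDP ever certifies a threshold $\eta$ that the resulting controller fails to meet is at most $\alpha$.*

*Proof.* The probability in Eq. (2) and its intervals depend only on the pair $(a,s')$. By Theorem 2 and Boole's inequality, with probability at least $1-\alpha$ we have $P\in\mathcal P_N$ for all $N$. Fix samples with this property and a policy $\pi$.

Under $\phi_\pi$, the states $s_k=T(x_k)$ satisfy $s_{k+1}=T(d_{\pi(s_k,k)}+w_k)$ until the run stops. As the $w_k$ are i.i.d., Eq. (2) shows that this stopped sequence is distributed as a run of the MDP with transition function $P$ under $\pi$. Whenever the run succeeds, the system completes the task. Hence $Pr^{\phi_\pi}$ is at least the success probability of $\pi$ under $P$. Since $P\in\mathcal P_N$, that probability is at least $\underline{Pr}^{\pi}_N$. ∎

For a single fixed $N$, the same proof needs only Theorem 1.

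**Remark 3 (Unobserved transitions).** In describing their construction, Badings et al. (2023) assign probability zero to transitions reached by no sample. Theorem 3 keeps the interval $[0,\bar p_N]$ instead, and it would be false under the other convention. Consider a single action that leads to the goal with probability $1-\varepsilon$ and to a critical state otherwise. With probability $(1-\varepsilon)^N$, all samples land in the goal, and the pruned iMDP wrongly certifies $\eta=1$. This probability tends to one as $\varepsilon\to0$.

## 5. Related Work

**The scenario approach.** Theorem 1 and the abstraction method are due to Badings et al. (2023). The proof of Theorem 3 follows their union bound over pairs $(a,s')$, and it replaces their simulation relation with a direct description of the closed loop.

**Binomial confidence intervals.** The binomial reading of Theorem 1, which already makes the geometric assumptions unnecessary, is due to Meggendorfer et al. (2024). Nazeri, Badings, Soudjani, and Abate (2025) use Clopper–Pearson intervals in abstractions of nonlinear systems. Comparing binomial distributions through common uniform points is a standard coupling (Lindvall, 1992). Ranking counts by their individual probabilities, rather than by tails, goes back at least to Sterne (1954).

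**Confidence sequences.** The closest earlier idea is due to Robbins (1970); see also Lai (1976) and Ding, Gandy, and Hahn (2020). Writing $m_N$ for the count after $N$ trials, Robbins showed that the sets
$$
\{t:\ b_{N,m_N}(t)>\beta/(N+1)\}
$$
contain the true parameter for all $N$ with probability at least $1-\beta$. In this language, Eq. (6) says that the interval of Badings et al. contains Robbins' set. The last line of our proof is the elementary fixed-$N$ case of his inequality. Our contribution is to observe this containment and use it to prove Theorem 1. We are not aware of an earlier proof along these lines.

**Anytime-valid verification.** Kueffner, Meggendorfer, Weininger, and Wienhöft (2026) point out that fixed-sample intervals do not in general justify data-dependent stopping. They build robust MDPs from confidence sequences, one of which uses the same weights as Appendix A, and they allow far more general sampling schemes than we do. Theorem 2 adds that the particular intervals of Badings et al. already form a confidence sequence.

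## 6. Concluding Remarks and Future Work

We have proved the PAC intervals of Badings et al. (2023) for i.i.d. samples by bounding the probability of each bad count and adding up at most $N+1$ terms. The proof also gives the factor $2N$ a use: it can be reduced to $2$ when $N$ is fixed in advance, but it suffices to make the intervals valid for all $N$ at once.

**Adaptive partitions.** All of our results require regions and target points that are fixed before sampling. We leave open how far the argument extends to partitions that are refined using the same samples.

## Appendix A. Proof of Theorem 2

We combine Eq. (6) with the weights used by Robbins (1970) and the first-crossing argument of Ville (1939).

**Words and weights.** Let $p=P(s,a)(s')$. Record the first $N$ samples as a word $z\in\{0,1\}^N$, where $1$ denotes a miss. A word with $m$ ones has probability $\mu(z)=(1-p)^mp^{N-m}$. Give it the weight
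$$
Q(z)=\frac{m!\,(N-m)!}{(N+1)!}=\frac{1}{(N+1)\binom Nm}.
$$
The empty word has weight one, and
$$
Q(z0)+Q(z1)=Q(z)\,\frac{(N-m+1)+(m+1)}{N+2}=Q(z).
$$
Hence, for every $L\ge N$, the words of length $L$ have total weight one, and those that extend $z$ have total weight $Q(z)$.

**Bad words.** Call a word $z$ of length $N\ge1$ *bad* if the interval $I_N$ that it produces does not contain $p$. By Eq. (6), a bad word with $m$ ones satisfies
$$
\mu(z)=\frac{b_{N,m}(p)}{\binom Nm}\le\frac{\beta}{2N\binom Nm}\le\beta\,Q(z).
$$

**The first error.** Let $W_L$ be the set of bad words of length at most $L$ that have no bad proper prefix. No word in $W_L$ is a prefix of another. Their sets of extensions to length $L$ are therefore disjoint, which gives $\sum_{z\in W_L}Q(z)\le1$. Splitting according to the first $N$ at which the interval is wrong, we obtain
$$
\mathbb P^\infty\{p\notin I_N\text{ for some }N\le L\}=\sum_{z\in W_L}\mu(z)\le\beta\sum_{z\in W_L}Q(z)\le\beta .
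$$
These events increase with $L$, so letting $L\to\infty$ proves the theorem. ∎

## References

Badings, T., Romao, L., Abate, A., Parker, D., Poonawala, H. A., Stoelinga, M., & Jansen, N. (2023). Robust control for dynamical systems with non-Gaussian noise via formal abstractions. *Journal of Artificial Intelligence Research*, 76, 341–391. arXiv:2301.01526.

Casella, G., & Berger, R. L. (2002). *Statistical Inference* (2nd ed.). Duxbury.

Clopper, C. J., & Pearson, E. S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26(4), 404–413.

Ding, D., Gandy, A., & Hahn, G. (2020). A simple method for implementing Monte Carlo tests. *Computational Statistics*, 35. arXiv:1611.01675.

Kueffner, K., Meggendorfer, T., Weininger, M., & Wienhöft, P. (2026). Anytime-valid data-driven verification for MDPs. arXiv:2606.25797.

Lai, T. L. (1976). On confidence sequences. *The Annals of Statistics*, 4(2), 265–280.

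Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley.

Meggendorfer, T., Weininger, M., & Wienhöft, P. (2024). What are the odds? Improving the foundations of statistical model checking. arXiv:2404.05424.

Nazeri, M., Badings, T., Soudjani, S., & Abate, A. (2025). Data-driven yet formal policy synthesis for stochastic nonlinear dynamical systems. arXiv:2501.01191.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *The Annals of Mathematical Statistics*, 41(5), 1397–1409.

Romao, L., Papachristodoulou, A., & Margellos, K. (2023). On the exact feasibility of convex scenario programs with discarded constraints. *IEEE Transactions on Automatic Control*, 68(4).

Sterne, T. E. (1954). Some remarks on confidence or fiducial limits. *Biometrika*, 41, 275–278.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
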